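\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[top=4cm, bottom=3cm, right=3cm, left=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]

\begin{document}

\title[Convergence of Langevin sampling with birth-death]{A Short Proof of Barrier-independent Convergence for Langevin Sampling with Birth-death}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Langevin diffusion mixes slowly when its target has well separated modes. Lu, Lu and Nolen proved that after a birth-death term is added, the Kullback-Leibler divergence eventually decays at any rate below $2$, whatever the potential barrier. We give a shorter proof of their theorem. Modifying the entropy where the density lies below the target, we obtain a convex functional that decays at rate $2$ from the initial time. The argument consists of two scalar inequalities and one application of Gr\"onwall's lemma, with no maximum principle and no bootstrap. It also removes the waiting time, the loss in the rate, and the smallness assumption on the initial divergence. Two explicit examples illustrate the sharpness of the bounds.
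\end{abstract}

\maketitle

\section{Introduction}

Many computations in statistics and physics require samples from a probability density $\pi \propto e^{-V}$. When $V$ has several deep wells, a sampler driven by Langevin diffusion must cross the barriers between them, and its mixing time is exponential in their height. To avoid this cost, Lu, Lu and Nolen \cite{LLN19} let mass be created and removed as well as transported. The density then evolves by
\begin{equation}\label{eq:bdl}
\partial_t \rho_t = \nabla\cdot(\nabla\rho_t + \rho_t\nabla V) - \rho_t\Big(\log\frac{\rho_t}{\pi} - \KL(\rho_t|\pi)\Big),
\end{equation}
where $\KL(\rho|\pi) = \int \rho\log(\rho/\pi)\,dx$ is the Kullback-Leibler (KL) divergence.

Their main theorem \cite[Theorem 3.3]{LLN19} gives a rate that does not involve $V$. If $\KL(\rho_{t_0}|\pi)\le 1$ and $\rho_{t_0}\ge e^{-M}\pi$ with $M\ge1$, then for every $\delta\in(0,1/4)$,
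\begin{equation}\label{eq:lln}
\KL(\rho_t|\pi) \le e^{-(2-3\delta)(t-t_*)}\,\KL(\rho_{t_0}|\pi)
\qquad\text{for } t\ge t_* := t_0+\log(M/\delta^3).
\end{equation}
The proof in \cite{LLN19} has four stages. A maximum principle, for an equation whose drift $\nabla\log\rho_t$ depends on the solution, improves the lower bound on $\rho_t/\pi$ over time. After a first wait, a scalar comparison yields $\frac{d}{dt}\KL\le-(2-2\delta)\KL+\KL^2$. Monotonicity of the divergence and its initial smallness then give decay at rate $1/2$. Finally, this decay is fed back into the quadratic term, and a second wait gives \eqref{eq:lln}.

\subsection{Contribution.}
We replace these stages by a single linear differential inequality. We exhibit an explicit functional $\F\ge\KL$ for which $\frac{d}{dt}\F\le-2\F$ along \eqref{eq:bdl}. The lower bound on the density is used only at time $t_0$, to compare $\F$ with $\KL$, so it never has to be propagated. The outcome is
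\[
\KL(\rho_t|\pi)\le 2M^2e^{-2(t-t_0)}\,\KL(\rho_{t_0}|\pi)\qquad\text{for all } t\ge t_0,
\]
with no restriction on the size of $\KL(\rho_{t_0}|\pi)$. This contains \eqref{eq:lln}, with the same $t_*$. The proof uses only calculus and relies on no result from the works discussed below.

\subsection{Related works.}
Most later analysis concerns the pure birth-death equation, that is, \eqref{eq:bdl} without its Langevin term, which can be solved explicitly. For that equation Lu, Slep\v{c}ev and Wang \cite[Theorem 2.4]{LSW23} removed the condition $\KL\le1$ at the price of a slower rate; see their Remark 2.6 for the combined dynamics. They return to \cite{LLN19} to recover rates close to $2$. Domingo-Enrich and Pooladian \cite{DP23} used the explicit solution, under different assumptions, to expand the divergence in powers of $e^{-t}$ with leading order $e^{-2t}$.

In general the birth-death dissipation of the KL divergence does not control the divergence itself \cite{CCHHW24,MZ25}. The idea of following another divergence along the flow appears in Carrillo, Chen, Huang, Huang and Wei \cite[Section 5]{CCHHW24}, who use the reverse KL and reverse $\chi^2$ divergences for the pure birth-death equation. Neither of these dominates $\KL(\rho|\pi)$. Crucinio and Pathiraja \cite{CP26} follow the symmetrized KL divergence along \eqref{eq:bdl} for a class of strongly log-concave targets, and in their estimate the birth-death term contributes the rate $1$. These two papers are the closest to ours in method. That Langevin diffusion dissipates every convex relative entropy is classical; see for instance \cite{AMTU01}. To our knowledge, the functional $\F$ and the inequality \eqref{eq:key} that gives it the rate $2$ are new.

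\section{The birth-death dynamics in relative form}\label{sec:setting}

\subsection{Solutions.}
The state space is $\R^d$ or a flat torus, $V$ is of class $C^2$, and we write $d\pi=\pi(x)\,dx$. By a solution of \eqref{eq:bdl} for $t\ge t_0$ we mean a classical one: an $L^1$-continuous curve of probability densities, with $\KL(\rho_t|\pi)$ locally bounded on $[t_0,\infty)$, which for $t>t_0$ is positive, of class $C^{1,2}$ in $(t,x)$, and satisfies the equation. No growth condition is placed on $V$ or on the derivatives of $\rho_t$.

\subsection{The equation for the density ratio.}
Set $u_t=\rho_t/\pi$ and $H_t=\KL(\rho_t|\pi)\ge0$. Since $\nabla\rho_t+\rho_t\nabla V=\pi\nabla u_t$, equation \eqref{eq:bdl} reads
\begin{equation}\label{eq:u}
\partial_t u_t = Lu_t-u_t(\log u_t-H_t),\qquad Lu:=\pi^{-1}\nabla\cdot(\pi\nabla u).
\end{equation}
The definitions of $u_t$ and $H_t$ give
\begin{equation}\label{eq:zero}
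\int(u_t-1)\,d\pi=0,\qquad \int u_t(\log u_t-H_t)\,d\pi=0.
\end{equation}
As in \cite{LLN19}, we write the divergence with a non-negative integrand:
\[
H_t=\int h(u_t)\,d\pi,\qquad h(r):=r\log r-r+1\ge0.
\]

\section{Analysis of the dynamics through a modified entropy}

\subsection{The modified entropy}
Define
\begin{equation}\label{eq:F}
\F(\rho)=\int\varphi\Big(\frac{\rho}{\pi}\Big)\,d\pi,\qquad
\varphi(r)=\begin{cases}\frac12\log^2 r, & 0<r\le1,\\[2pt] h(r), & r\ge1,\end{cases}
\end{equation}
with $\varphi(0)=+\infty$. The function $\varphi$ is $C^2$ and convex on $(0,\infty)$, since $\varphi''(r)$ equals $(1-\log r)/r^2$ for $r\le1$ and $1/r$ for $r\ge1$.

This choice comes from the local part $\dot u=-u\log u$ of \eqref{eq:u}. Along that ODE, $h(u)$ decays at rate at least $2$ when $u>1$, but arbitrarily slowly when $u$ is close to $0$. By contrast, $\log^2u$ always decays at rate exactly $2$. We therefore keep $h$ for $u\ge1$, and for $u\le 1$ we use the multiple of $\log^2u$ that matches $h$ to second order at $u=1$.

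\subsection{Decay estimates}
Both theorems below are proved in Appendix \ref{sec:proofs}. The first says that the rate $2$ survives the diffusion and the nonlocal term.

\begin{thm}\label{thm:F}
Every solution of \eqref{eq:bdl} with $\F(\rho_{t_0})<\infty$ satisfies
\[
\F(\rho_t)\le e^{-2(t-t_0)}\F(\rho_{t_0})\qquad\text{for all }t\ge t_0.
\]
\end{thm}

No pointwise lower bound is required here. The hypothesis holds as soon as $\KL(\rho_{t_0}|\pi)$ is finite and the negative part of $\log(\rho_{t_0}/\pi)$ lies in $L^2(\pi)$. When a lower bound is available, $\F(\rho_{t_0})$ is comparable to the initial divergence, and we obtain the theorem of \cite{LLN19} in a stronger form.

\begin{thm}\label{thm:main}
Let $\rho_t$ be a solution of \eqref{eq:bdl} with $\rho_{t_0}\ge e^{-M}\pi$ for some $M>0$. Then for all $t\ge t_0$,
\begin{equation}\label{eq:main}
\KL(\rho_t|\pi)\le C_M\,e^{-2(t-t_0)}\,\KL(\rho_{t_0}|\pi),\qquad C_M:=\frac{M^2}{2\big(1-(1+M)e^{-M}\big)}.
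\end{equation}
If $M\ge1$, then $C_M\le2M^2$, and \eqref{eq:lln} holds for every $\delta\in(0,1/4)$.
\end{thm}

The diffusion enters the proofs only through the sign of its contribution. Deleting $L$ from them gives both theorems for the pure birth-death equation, where no regularity in $x$ is needed.

\section{Illustrative examples}

Two explicit solutions show how much room is left in these estimates. In both we take $t_0=0$.

\subsection{Shifted Gaussian.}
Let $\pi=\mathcal N(0,\sigma^2I)$ and $\rho_t=\mathcal N(m_t,\sigma^2I)$ with $m_0\ne0$. Then $H_t=|m_t|^2/(2\sigma^2)$ and
\[
\log u_t-H_t=\frac{m_t\cdot(x-m_t)}{\sigma^2},\qquad
\frac{Lu_t}{u_t}=-\frac{m_t\cdot(x-m_t)}{\sigma^4},\qquad
\frac{\partial_tu_t}{u_t}=\frac{\dot m_t\cdot(x-m_t)}{\sigma^2}.
\]
So \eqref{eq:u} holds when $\dot m_t=-(1+\sigma^{-2})m_t$, and then $H_t=e^{-2(1+\sigma^{-2})t}H_0$. Here $\inf u_t=0$ at all times, so \eqref{eq:lln} never applies, whereas $\F(\rho_0)$ is finite. Since $\F(\rho_t)\ge H_t$ and $\sigma$ may be arbitrarily large, the rate in Theorem \ref{thm:F} is the best one valid for all $V$.

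\subsection{An underweighted mode.}
Consider the pure birth-death equation. Let $u_0=e^{-M}$ on a set of $\pi$-measure $p\in(0,1)$, and $u_0=b:=(1-pe^{-M})/(1-p)$ elsewhere. With $\theta=e^{-t}$ and $K(\theta)=\log\int u_0^\theta\,d\pi$, the solution is $u_t=u_0^\theta e^{-K(\theta)}$, and $H_t=\theta K'(\theta)-K(\theta)$. Expanding at $\theta=0$, as in \cite{DP23}, gives
\[
\lim_{t\to\infty}e^{2t}H_t=\tfrac12K''(0)=\tfrac12\,p(1-p)(M+\log b)^2=\tfrac12\,pM^2+O(p^2)
\]
for small $p$. On the other hand, $H_0=p\,h(e^{-M})+O(p^2)$. The ratio of the two tends to $C_M$ as $p\to0$. Hence for the pure birth-death equation the constant in \eqref{eq:main} is optimal for every $M$.

\section{Conclusion}
The barrier-independent convergence of birth-death accelerated Langevin dynamics follows from the decay of one convex functional. The waiting time $\log M$ in the original theorem reflects the cost, of order $M^2$, of comparing this functional with the KL divergence at the initial time. Whether a similar functional exists for the kernelized equation behind the particle algorithm of \cite{LLN19} is a question we leave open.

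\appendix
\numberwithin{equation}{section}

\section{Proofs of the decay estimates}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:F}]
We claim that for all $r>0$ and $a\ge0$,
\begin{equation}\label{eq:key}
G(r):=r\big(\varphi'(r)-a\big)(\log r-a)-2\varphi(r)+2a(r-1)\ \ge\ 0.
\end{equation}
For $r\ge1$ we have $\varphi'(r)=\log r$, so $G(1)=a^2$ and $G'(r)=(\log r-a)^2\ge0$. For $r\le1$ we have $r\varphi'(r)=\log r$, so the terms $\log^2r$ cancel and
\[
G(r)=a^2r+a\big[2(r-1)-(1+r)\log r\big].
\]
The bracket vanishes at $r=1$ and has derivative $-h(r)/r\le0$, so it is non-negative for $r\le1$. This proves the claim.

Take $r=u_t(x)$ and $a=H_t$ in \eqref{eq:key}, and integrate against $\pi$. By \eqref{eq:zero}, the terms $-ar(\log r-a)$ and $2a(r-1)$ integrate to zero, leaving
\begin{equation}\label{eq:D}
D_t:=\int u_t\,\varphi'(u_t)(\log u_t-H_t)\,d\pi\ \ge\ 2\F(\rho_t).
\end{equation}
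Equation \eqref{eq:u}, integration by parts and the convexity of $\varphi$ now give
\begin{equation}\label{eq:diss}
\frac{d}{dt}\F(\rho_t)=-\int\varphi''(u_t)|\nabla u_t|^2\,d\pi-D_t\le-2\F(\rho_t),
\end{equation}
and Gr\"onwall's lemma finishes the proof. (Appendix \ref{sec:cutoff} carries out this last step with cutoffs, so that no decay at infinity has to be assumed.)
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $r\ge1$ we have $h(r)=\varphi(r)$. For $r=e^{-s}<1$,
\[
\frac{h(r)}{\varphi(r)}=\frac{2\big(1-(1+s)e^{-s}\big)}{s^2}=2\int_0^1 y\,e^{-sy}\,dy,
\]
which decreases from $1$ as $s$ grows and equals $1/C_M$ at $s=M$. Thus $h\le\varphi$ everywhere, and $\varphi\le C_Mh$ on $[e^{-M},\infty)$. By Theorem \ref{thm:F},
\[
\KL(\rho_t|\pi)\le\F(\rho_t)\le e^{-2(t-t_0)}\F(\rho_{t_0})\le C_M\,e^{-2(t-t_0)}\KL(\rho_{t_0}|\pi).
\]
If $M\ge1$, then $1-(1+M)e^{-M}\ge1-2/e>1/4$, so $C_M\le2M^2$. For $\delta\in(0,1/4)$ and $t\ge t_*$, the bound \eqref{eq:lln} follows from
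\[
2M^2e^{-2(t-t_0)}=2\delta^6e^{-2(t-t_*)}\le e^{-(2-3\delta)(t-t_*)}.\qedhere
\]
\end{proof}

\section{More details on the integration by parts}\label{sec:cutoff}

In \eqref{eq:diss} we differentiated under the integral and integrated by parts, as is done in \cite{LLN19} for the KL divergence. The following routine truncation justifies the conclusion for every solution in the sense of Section \ref{sec:setting}.

For $n\ge2$, define $\varphi_n\in C^2[0,\infty)$ by $\varphi_n(1)=\varphi_n'(1)=0$ and $\varphi_n''(r)=\min\{\varphi''(r),(n-r)_+\}$. Then $\varphi_n\uparrow\varphi$ and $|\varphi_n'|\uparrow|\varphi'|$, and $\varphi_n'(r)$ has the sign of $\log r$. On $[n,\infty)$ the function $\varphi_n$ agrees with an affine function; let $\psi$ be $\varphi_n$ minus that affine function. Both $\psi$ and $\psi'$ are bounded. On $[0,n]$ we have $|\psi'(r)|\le(n-r)^2$ and $\psi''(r)\ge(n-r)/n^2$, so $(\psi')^2\le n^5\psi''$ everywhere.

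Let $\chi_R(x)=\chi(x/R)$, where $\chi\in C_c^\infty(\R^d;[0,1])$ equals $1$ near the origin. On the torus take $\chi_R=1$. By Young's inequality,
\begin{align*}
\int\chi_R^2\,\psi'(u_t)Lu_t\,d\pi
&=-\int\Big(\chi_R^2\psi''(u_t)|\nabla u_t|^2+2\chi_R\psi'(u_t)\nabla\chi_R\cdot\nabla u_t\Big)d\pi\\
&\le n^5\int|\nabla\chi_R|^2\,d\pi=O(R^{-2}).
\end{align*}
Multiply \eqref{eq:u} by $\chi_R^2\psi'(u)$, integrate against $\pi$ and over $[s,t]$ with $s>t_0$, and let $R\to\infty$. Since $\int u_\tau|\log u_\tau|\,d\pi\le H_\tau+1$, dominated convergence yields
\[
\int\psi(u_t)\,d\pi+\int_s^t\!\!\int u_\tau\psi'(u_\tau)(\log u_\tau-H_\tau)\,d\pi\,d\tau\le\int\psi(u_s)\,d\pi.
\]
This extends to $s=t_0$ by $L^1$-continuity, because $\psi$ is Lipschitz. By \eqref{eq:zero} it is unaffected when an affine function is added to $\psi$, so it holds with $\varphi_n$ in place of $\psi$.

Now let $n\to\infty$. Where $1<u_\tau<e^{H_\tau}$, the integrand of the double integral is at most $H_\tau^2e^{H_\tau}$ in absolute value. Elsewhere it is non-negative and increases with $n$. We may therefore pass to the limit, and with \eqref{eq:D} we get
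\[
\F(\rho_t)+2\int_s^t\F(\rho_\tau)\,d\tau\le\F(\rho_t)+\int_s^tD_\tau\,d\tau\le\F(\rho_s),\qquad t_0\le s\le t.
\]
In particular $\F(\rho_t)$ is finite and non-increasing, so $(1+2(t-s))\F(\rho_t)\le\F(\rho_s)$. Applying this on $k$ equal subintervals of $[t_0,t]$ and letting $k\to\infty$ gives $\F(\rho_t)\le e^{-2(t-t_0)}\F(\rho_{t_0})$.

\begin{thebibliography}{9}

\bibitem{AMTU01}
A.~Arnold, P.~Markowich, G.~Toscani, and A.~Unterreiter.
\newblock On convex Sobolev inequalities and the rate of convergence to equilibrium for Fokker-Planck type equations.
\newblock {\em Comm. Partial Differential Equations}, 26:43--100, 2001.

\bibitem{CCHHW24}
J.~A. Carrillo, Y.~Chen, D.~Z. Huang, J.~Huang, and D.~Wei.
\newblock Fisher-Rao gradient flow: geodesic convexity and functional inequalities.
\newblock arXiv:2407.15693, 2024.

\bibitem{CP26}
F.~R. Crucinio and S.~Pathiraja.
\newblock Preservation of log-concavity and convergence of Wasserstein-Fisher-Rao gradient flows.
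\newblock arXiv:2609.18118, 2026.

\bibitem{DP23}
C.~Domingo-Enrich and A.-A. Pooladian.
\newblock An explicit expansion of the Kullback-Leibler divergence along its Fisher-Rao gradient flow.
\newblock arXiv:2302.12229, 2023.

\bibitem{LLN19}
Y.~Lu, J.~Lu, and J.~Nolen.
\newblock Accelerating Langevin sampling with birth-death.
\newblock arXiv:1905.09863, 2019.

\bibitem{LSW23}
Y.~Lu, D.~Slep\v{c}ev, and L.~Wang.
\newblock Birth-death dynamics for sampling: global convergence, approximations and their asymptotics.
\newblock {\em Nonlinearity}, 36, 2023. arXiv:2211.00450.

\bibitem{MZ25}
A.~Mielke and J.-J. Zhu.
\newblock Hellinger-Kantorovich gradient flows: global exponential decay of entropy functionals.
\newblock arXiv:2501.17049, 2025.

\end{thebibliography}

\end{document}
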